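# Algorithms with Instance-Optimal Regret for Linear Contextual Bandits under Scarce Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contextual bandits in which the agent can afford to act in only $B$ of $T$ rounds, and $B/T$ may be arbitrarily small. With a scarce budget the agent effectively chooses its contexts. The problem therefore lies between a contextual bandit, where diverse features give logarithmic regret, and a linear bandit, where the regret can be of order $\sqrt B$. We determine the optimal regret throughout this range, instance by instance. For $K$ actions with independent features from any log-concave distribution on $\mathbb R^d$, it is given by an explicit formula in the covariance matrices of $O(\log KT)$ nested half-spaces. One algorithm, Zoom-ALP, attains the formula for every reward vector. A local minimax lower bound matches it up to factors that are polylogarithmic in $KT$ and free of $d$. At unit signal-to-noise ratio, the worst rate over log-concave distributions is $\min\{dKT/B,\sqrt{dB}\}$, which never exceeds $d^{2/3}(KT)^{1/3}$. For a fixed budget, a growing horizon can raise the optimal regret from polylogarithmic to $B^{1/3}$ and then bring it back down. As a limiting case, we characterize the instance-wise regret of linear bandits on every convex body.

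## 1 Introduction

In a linear contextual bandit, an agent sees a feature vector for each action, takes one action, and receives a noisy reward that is linear in its features. When the features are random and diverse, exploiting the current estimate also explores, and the regret is logarithmic in the horizon [2, 3].

Actions often consume a limited resource. Wu, Srikant, Liu and Jiang [1] studied finitely many contexts under a budget $B$ and a horizon $T$. Their Adaptive Linear Programming (ALP) rule needs only an ordering of the contexts. Combined with upper confidence bounds, it has $O(\log T)$ regret when $B/T$ is fixed and avoids certain boundaries. Later work treated the boundaries for a single action [4], and several resources under other feedback models [5]. Wu et al. proposed linear reward structure as a direction for further work.

In this paper, we take up the linear model and drop the requirement that $B$ be proportional to $T$. An advertiser buys a tiny fraction of the impressions it sees, and a trial enrolls few of the patients it screens. In this regime the oracle, which is the optimal algorithm that knows the rewards, acts only on a thin cap of the feature distribution. The features in this cap are alike, so exploitation no longer explores. As $T/B\to\infty$, the agent can wait for any feature vector it wants. It then faces a linear bandit, whose regret is of order $\sqrt B$ on a ball and polylogarithmic on a polytope with a unique best vertex [6, 7]. We ask what the optimal regret is in between, and which property of the instance determines it.

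Existing results do not answer this question. The bounds for contextual bandits with knapsacks in [8, 9, 10] are worst-case bounds of order $\sqrt T$, so they say nothing when $B\ll\sqrt T$. The closest phenomenon was found by Gaucher [11]. For a nonparametric reward on a one-dimensional pool of arms that can each be used once, the minimax regret moves from $B^{1/3}$ to $B^{1/2}$ as the pool grows. Without budgets, instance-optimal regret is understood for finitely many arms as the horizon grows with the instance fixed [12, 13, 14], and in finite time up to lower-order terms [15]. Here the relevant gaps shrink with $B/T$, so such asymptotics do not apply. The general theory of [16] addresses minimax regret over a model class.

We give a formula $R^*$ for the optimal regret of every instance with log-concave features, and prove matching upper and lower bounds. No margin, eigenvalue or curvature condition is assumed. The table shows some values, up to polylogarithmic factors, for $d\le B$ and constant signal-to-noise ratio. Here $\nu=KT/B$ is the number of candidates per unit of budget.

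| Feature distribution | Optimal regret |
|---|---|
| Gaussian | $d$ |
| Worst log-concave | $\min\{d\nu,\sqrt{dB}\}$ |
| Euclidean ball, $d$ fixed | $\min\{\nu^{2/(d+1)},\sqrt B\}$ |
| $\ell_1$ ball, reward pointing at a vertex, $d$ fixed | $1+\min\{\nu^{1/d},\sqrt B\,\nu^{-1/(2d)}\}$ |

To our knowledge, this is the first characterization of the regret of a budgeted linear contextual bandit that holds instance by instance and for arbitrarily scarce budgets.

The main difficulty is that both the cost and the value of exploring depend on the unknown reward vector. We show that a single chain of nested caps captures both. Sampling from these caps is nearly as informative as any other exploration of equal cost, in all directions at once.

Several ingredients are borrowed. ALP and the law of its remaining budget come from [1]. Successive localization of a log-concave measure is used in active learning [17] and convex optimization [18]. Sampling inversely to the gap goes back to [19], and experimental design for regret minimization appears in [12, 20]. The lower bound uses Assouad's hypercube and a two-point benchmark in the spirit of [21].

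Section 3 approximates the oracle and Section 4 gives the algorithm. Section 5 gives the lower bound, and Section 6 evaluates the formula. Complete proofs are in the appendices.

## 2 System Model

Let $\mu$ be a known distribution on $\mathbb R^d$, $d\ge2$, with a log-concave density. In round $t$ the context consists of $K\ge1$ feature vectors $X_{t,1},\dots,X_{t,K}$. All feature vectors are independent with law $\mu$.

The agent sees the context and chooses $A_t\in\{0,1,\dots,K\}$. The dummy action $0$ has no cost, reward or feedback. An action $k\ge1$ costs one unit and yields the observed reward $u(X_{t,k})$ plus independent standard Gaussian noise. The function
$$u(x)=\theta_0+\theta^\top x,\qquad \theta\neq0,$$
is unknown.

The budget is an integer $B\ge1$ with $\rho=B/T\le1/8$, and the agent takes exactly $B$ non-dummy actions. For non-negative mean rewards, as in [1], this is equivalent to allowing at most $B$, since leftover budget can be spent in the last rounds.

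Let $U_\Gamma$ be the expected total reward of an algorithm $\Gamma$, and let $U^*$ be that of the oracle. The regret is $R_\Gamma=U^*-U_\Gamma$.

Put $L=\log(KT)>2$. The letters $c,C$ denote positive universal constants that may change from line to line. We write:

- $a\asymp b$ if $cb\le a\le Cb$;
- $a\lesssim b$ if $a\le L^Cb$;
- $a\approx b$ if $a\lesssim b\lesssim a$.

For matrices these refer to the positive semidefinite order.

A set is *negligible* if its measure is at most $\delta=(KT)^{-C_0}$, where $C_0\ge10$ is a large universal constant. The algorithm uses a parameter $\kappa=L^{C_1}$, where the universal constant $C_1$ is chosen last and is sufficiently large. In the lemmas and in Appendices A–D, factors hidden by $\lesssim$ do not depend on $C_1$.

## 3 Approximations of the Oracle

### 3.1 Upper Bound: A Static Threshold

For $w\ne0$, the *cap of $w$ of mass $r$* is the half-space $\{w^\top x\ge z\}$ of $\mu$-measure $r$. The caps of mass $0$ and $1$ are $\emptyset$ and $\mathbb R^d$.

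Let $q(\alpha)=1-(1-\alpha)^{1/K}$. A round contains a vector from a cap of mass $q(\alpha)$ with probability exactly $\alpha$. We have $\rho/K\le q(\rho)\le\min\{\rho,1.1\rho/K\}$.

Define $\lambda$ by $\mu\{u\ge\lambda\}=q(\rho)$. Give action $k\geq 1$ the value $u_{t,k}=u(X_{t,k})$, and give the dummy action the value $u_{t,0}=\lambda$. The *gap* of action $k$ is $\max_{0\le l\le K}u_{t,l}-u_{t,k}$. Let $g_t\ge 0$ be the gap of $A_t$, and put
$$\widehat U=\lambda B+T\,\mathbb E\big(\max_{k\ge1}u_{1,k}-\lambda\big)^+ .$$

**Lemma 1.** *Every algorithm satisfies $\widehat U-U_\Gamma=\mathbb E\sum_tg_t$. In particular, $U^*\le\widehat U$.*

This follows by summing the definition of $g_t$, since the dummy action is used exactly $T-B$ times. In the same way, a single-round rule that acts with probability $\rho$ earns $\widehat U/T$ minus its expected gap.

### 3.2 Nested Caps

Choose $J\ge1$ with $2^{J-1}q(\rho)\in(1/16,1/8]$. Put $r_0=1$ and $r_j=2^{J-j}q(\rho)$ for $1\le j\le J$. Then $J\le2L$ and $r_J\ge1/(KT)$.

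Let $H_j$ be the cap of $\theta$ of mass $r_j$. For $j\ge1$ write $H_j=\{u\ge\lambda_j\}$, so that $\lambda_J=\lambda$. Let $\bar x_j$ and $\Sigma_j$ be the mean and covariance of $\mu$ conditioned on $H_j$, and define
$$\sigma_j(v)=\sqrt{v^\top\Sigma_jv},\qquad s_j=\sigma_j(\theta),\qquad W_j=\sum_{i=0}^j\frac{\Sigma_i}{s_i}.$$

Thus $s_j$ is the standard deviation of the mean reward within $H_j$, and $s_0$ is the signal-to-noise ratio. A sample from $H_i$ costs about $s_i$ in regret and gives information $\Sigma_i$. So $W_j$ is the information bought by spending one unit of regret on each of $H_0,\dots,H_j$.

**Lemma 2.** *Let $j\ge1$, $v\in\mathbb R^d$ and $f(x)=v^\top(x-\bar x_j)$.*

*1) For every $i\le j$, $\ \sigma_i(v)/s_i\lesssim\sigma_j(v)/s_j$.*

*2) Outside a negligible set that depends on $v$,*
$$|f(x)|\lesssim\frac{\sigma_j(v)}{s_j}\Big(s_j+(\lambda_j-u(x))^+\Big),\tag{1}$$
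$$f(x)^2\lesssim v^\top\Sigma_jv+(\lambda_j-u(x))^+\,v^\top W_jv.\tag{2}$$

By (1), an error that is small on one cap cannot make much worse vectors look good. By (2), no way of exploring buys much more information per unit of regret than $W_j$. The proof is in Appendix A.

### 3.3 ALP with an Estimated Ordering

The *threshold rule* $\pi(\hat\theta,\alpha)$ finds the action with the largest $\hat\theta^\top X_{t,k}$. It takes this action if the vector lies in the cap of $\hat\theta$ of mass $q(\alpha)$. It therefore acts with probability $\alpha$.

In our model, the ALP rule of [1] plays $\pi(\hat\theta,b_\tau/\tau)$ when $\tau$ rounds and $b_\tau$ units remain. It spends the budget exactly.

We call $\hat\theta$ *$j$-accurate* if $\sigma_j(\hat\theta-\theta)\le\kappa^{-1/4}s_j$.

**Lemma 3.** *Every rule that acts with probability $\alpha$ has expected gap $\lesssim(\alpha+\rho)s_0$. If $\hat\theta$ is $j$-accurate with $j\ge1$, the following also hold.*

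*1) Let $\hat H_j$ be the cap of $\hat\theta$ of mass $r_j$, let $\hat\Sigma_j$ be its covariance, and let $\hat s_j=(\hat\theta^\top\hat\Sigma_j\hat\theta)^{1/2}$. Then $\hat\Sigma_j\asymp\Sigma_j$ and $\hat s_j\asymp s_j$. A rule that acts with probability $\rho$, and only on vectors in $\hat H_j$, has expected gap $\lesssim\rho s_j$.*

*2) Put $\epsilon=s_j$ if $j<J$, and $\epsilon=\sigma_J(\hat\theta-\theta)^2/s_J$ if $j=J$. Then $\pi(\hat\theta,\alpha)$ has expected gap*
$$\lesssim\rho\epsilon+s_0(\alpha-\rho)^2/\rho+s_0/T.$$

*3) If ALP with $\hat\theta$ is started at a budget ratio $\rho'$ with $(\rho'-\rho)^2\lesssim\rho/T$, its total expected gap is $\lesssim B\epsilon+s_0$.*

The proof is in Appendix B. Taking $\hat\theta=\theta$ gives
$$\widehat U-U^*\lesssim s_0,\tag{3}$$
a bound of a type known since Lueker [22]. Hence $\widehat U$ can replace $U^*$ in both the upper and the lower bound.

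## 4 Zoom-ALP Algorithm for Scarce Budgets

### 4.1 The Regret Formula

Define
$$N_j=\frac{\operatorname{tr}(\Sigma_jW_j^{-1})}{s_j^2},\qquad \Psi_j(R)=\frac B{s_j}\operatorname{tr}\!\big(\Sigma_j(RW_j+B\Sigma_j)^{-1}\big),\qquad S=\min_{R\ge0}\{R+\Psi_J(R)\}.$$
The formula is $R^*=R^{\rm loc}+R^{\rm rank}$, where
$$R^{\rm loc}=\max_{0\le j\le J}\min\{N_j,Bs_j\},\qquad R^{\rm rank}=\min\{S,Bs_J\}.\tag{4}$$

The first part is the cost of *locating* the oracle's cap. Reducing the prediction error on $H_j$ to $s_j$ costs $N_j$, while giving up at $H_j$ costs $Bs_j$.

The second part is the cost of *ranking* the vectors near the threshold. The agent spends $R$ on exploration and receives information $B\Sigma_J$ from exploitation. It then loses $\Psi_J(R)$ through the remaining ranking errors.

If all the $\Sigma_i$ and $s_i$ change by constant factors, then so do $N_j$, $S$ and $R^*$.

### 4.2 Zoom-ALP Algorithm

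The algorithm uses a subroutine **Fit**. Its input is a list of pairs $(H,n)$, where $H$ is a cap of mass at least $r_J$. For each pair it performs a *run*, which lasts until $\lceil n+\kappa d\rceil$ non-dummy actions have been taken.

In each round of the run, if some vectors lie in $H$, one of them is chosen uniformly. It is taken with probability $\rho/(1-(1-\mu(H))^K)$. A pair $(\text{greedy},n)$ is run with $\pi(\hat\theta,\rho)$ instead, and its cap $H$ is the cap of the current $\hat\theta$ of mass $r_J$. In both cases each round acts with probability exactly $\rho$.

Fit returns the slope of the least-squares affine fit to the data from this call alone.

**Lemma 4.** *Consider a call with at most $J+2$ pairs $(H^{(l)},n_l)$, and a matrix $\Sigma\succeq0$ fixed before the call. With probability at least $1-\delta$, the output satisfies*
$$(\hat\theta-\theta)^\top\Sigma(\hat\theta-\theta)\lesssim\operatorname{tr}\Big(\Sigma\Big(\sum_ln_l\operatorname{Cov}(X\mid H^{(l)})\Big)^{-1}\Big).$$

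In Algorithm 1, $\hat N_j$ and $\hat S$ are computed as in Section 4.1 from the $\hat\Sigma_i$ and $\hat s_i$.

> **Algorithm 1: Zoom-ALP**
>
> **Input:** $T$, $B$, $K$, $\mu$.
>
> **Init:** any $\hat\theta\ne0$; $\hat H_0=\mathbb R^d$; $\hat\Sigma_0=\Sigma_0$. If $B\le\kappa^2d$, go to Stage 4.
>
> **Stage 1 (scale).** For $n=1,2,4,\dots$ with $n\le B/\kappa$:
> - Set $\hat\theta\leftarrow\mathrm{Fit}((\hat H_0,n))$.
> - If $\sigma_0(\hat\theta)^2\ge\kappa d/n$, set $\hat s_0=\sigma_0(\hat\theta)$ and go to Stage 2.
>
> If every test fails, go to Stage 4.
>
> **Stage 2 (locate).** For $j=0,\dots,J$:
> - If $\kappa^2\hat N_j>B\hat s_j$, go to Stage 4.
> - If $j<J$, set $\hat\theta\leftarrow\mathrm{Fit}\big((\hat H_i,\kappa\hat N_j/\hat s_i)_{i\le j}\big)$, and define $\hat H_{j+1},\hat\Sigma_{j+1},\hat s_{j+1}$ from $\hat\theta$ as in Lemma 3.
>
> **Stage 3 (rank).** Put $Q=\kappa\hat N_J+\min\{\hat S,B\hat s_J\}/\kappa$. For $n=1,2,4,\dots$ with $n\le B/\kappa$:
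> - Set $\hat\theta\leftarrow\mathrm{Fit}\big((\hat H_i,Q/\hat s_i)_{i\le J},\ (\text{greedy},n)\big)$.
>
> **Stage 4 (exploit).** Play $\pi(\hat\theta,\rho)$ through round $\lfloor T/2\rfloor$, then run ALP with $\hat\theta$.
>
> Stages 1–3 are abandoned if round $\lfloor T/2\rfloor$ ends first. Once the budget is exhausted, every round is skipped.

The algorithm solves $O(L)$ least-squares problems. It uses $\mu$ only through quantiles of linear functions and covariances of half-spaces.

### 4.3 Regret of Zoom-ALP

**Theorem 1.** *For every $\mu,u,K,T$ and $B\le T/8$,*
$$R_{\text{Zoom-ALP}}\le\widehat U-U_{\text{Zoom-ALP}}\le L^C\big(R^*+\min\{d,B\}s_0\big).$$
*If $s_0\le1$, the bound is $L^CR^*$.*

The last sentence holds because $N_0=d/s_0$, so that $R^*\ge\min\{d/s_0,Bs_0\}$.

***Sketch of Proof:*** Each call in Stage 2 makes the estimate accurate on the next cap, at a cost of about $N_j$. The stage stops early only when $Bs_j$ is not much larger than that cost. In Stage 3 the loss of a greedy run is quadratic in the previous estimation error, and we bound it by $\Psi_J(Q)$. Appendix C gives the full proof.

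**Key Insights from Zoom-ALP:** Stage 3 keeps sampling outer caps that are already known to be inferior. If the caps narrow quickly, as they do at a vertex, these samples are far more informative per unit of regret than samples near the threshold. This is a finite-time, budget-driven form of the effect found in [12].

## 5 A Matching Lower Bound

No positive lower bound can hold at a single instance, because the oracle for that instance has zero regret. We therefore allow small perturbations of the instance.

**Theorem 2.** *Fix $\mu,u,K,T$, $B\le T/8$ and $m\in\{1,d\}$. There are affine functions $f_1,\dots,f_m$ with the following property. Every algorithm, even one that knows $u,f_1,\dots,f_m$, has average regret at least*
$$L^{-C}\,\frac md\,R^*-L^Cs_0$$
*over the $2^m$ reward functions $u\pm f_1\pm\dots\pm f_m$.*

*Moreover, $\operatorname{Var}_\mu f_k\le L^Cs_0d/(mR^*)$, and each of these reward functions has standard deviation at most $L^Cs_0$. If $R^*\le Bs_J$, each has the same value of (4) as $u$, up to a universal constant factor.*

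With $m=d$, the bound matches Theorem 1, including the dependence on the dimension. With $m=1$, it shows that knowing the reward to be one of just two functions $u\pm f_1$ saves at most a factor of about $d$.

***Sketch of Proof:*** By (2), an algorithm that loses $R$ relative to $u$ collects information at most about $V=RW_j+B\Sigma_j$. We take a hypercube of perturbations that is too small to resolve with information $V$. If the algorithm cannot locate the oracle's cap, the true threshold exceeds the posterior mean reward of the vectors it takes. If it can, we show that knowing the perturbation raises $\widehat U$ by a quadratic amount, which the algorithm cannot collect. Appendix D gives the full proof.

## 6 Regret as a Function of the Budget

Recall that $\nu=KT/B$. The corollaries are proved in Appendix E.

**Corollary 1.** *Let $s_0=1$ and $d\le B$. Every log-concave $\mu$ satisfies*
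$$R^*\le C\min\{d\nu,\sqrt{dB}\}\le Cd^{2/3}(KT)^{1/3}.$$
*The first bound is attained, up to a constant, by the uniform distribution on a cube with $\theta$ normal to a facet. For Gaussian $\mu$, $R^*\approx d$ at every budget.*

So the hardest budget is of order $d^{1/3}(KT)^{2/3}$, whenever this value lies in $[d,T/8]$.

**Corollary 2.** *Let $\mu$ be uniform on the unit $\ell_p$ ball, $1\le p<\infty$, and let $u(x)=\theta_0+x_1$. Put $s=\nu^{-p/(p+d-1)}$ and $a=\max\{2/p-1,0\}$. Up to powers of $L$ and constants depending on $d$ and $p$,*
$$R^*=\begin{cases}1/s,& s\ge B^{-1/(2+a)},\\ \sqrt{Bs^a},& B^{-1/(2-a)}\le s\le B^{-1/(2+a)},\\ B^{(1-a)/(2-a)},& s\le B^{-1/(2-a)}.\end{cases}$$

For $p\ge2$ and fixed $B$, the regret rises with $T$ until it reaches $\sqrt B$. For $p<2$ it peaks at $B^{p/(p+2)}$ and then falls to $B^{(2p-2)/(3p-2)}$. An intermediate horizon is then polynomially harder than both the proportional regime and the linear bandit limit.

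The last corollary concerns that limit. In the *linear bandit* on a convex body $\mathcal K\subset\mathbb R^d$, the agent chooses any point of $\mathcal K$ in each of $B\ge2$ rounds. Its regret is measured against $B\max_{\mathcal K}u$.

**Corollary 3.** *Evaluate (4) with $\mu$ uniform on $\mathcal K$, $K=1$ and $T=B^{2d+4}$, so that $L=(2d+4)\log B$. One linear bandit algorithm has regret at most $L^C(R^*+1)$ for every $u$ with $s_0\le1$. For every such $u$ there is an affine $f$ such that every algorithm has regret at least $L^{-C}R^*-L^C$ at one of $u\pm f$.*

## 7 Conclusion

For log-concave features, the covariances of a chain of nested caps determine the optimal regret of a budgeted linear contextual bandit, however scarce the budget is. Locating these caps and then running ALP attains that regret.

We have not optimized the powers of $L$, so the results do not distinguish between different polylogarithmic rates. We have also assumed a known feature distribution, independent features across actions, and unit costs. Removing these assumptions remains open.

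# Appendices

## A Proof of Lemma 2: Geometry of the Caps

### A.1 Preliminaries

We use three standard facts. The inequality in (F1) follows from the Prékopa–Leindler inequality. For the rest, see [23, Section 5].

- **(F1)** Marginals of a log-concave law, and its restrictions to convex sets, are log-concave. For convex $E_0,E_1$ and $t\in[0,1]$,
$$\mu((1-t)E_0+tE_1)\ge\mu(E_0)^{1-t}\mu(E_1)^t.$$
- **(F2)** Let $Z$ be a real log-concave variable with standard deviation $\sigma$ and distribution function $F$. Its density lies between $c\min\{F,1-F\}/\sigma$ and $1/\sigma$. Also, $\mathbb P\{|Z-\mathbb EZ|>t\sigma\}\le e^{1-t}$ and $\mathbb P\{Z\ge\mathbb EZ\}\ge1/e$.
- **(F3)** A log-concave density on $\mathbb R^2$ with mean zero and identity covariance is at least $c$ on the disc of radius $1/9$ about the origin.

**Comparing sets.** Let $\sigma_E(v)$ be the standard deviation of $v^\top X$ given $X\in E$. Suppose that $E$ is convex, $E'\subseteq E$, and $\mu(E')=\beta\mu(E)>0$. Then
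$$\beta\,\sigma_E(v)/\sqrt{12}\le\sigma_{E'}(v)\le C\log(2/\beta)\,\sigma_E(v),\tag{5}$$
and the two conditional means differ by at most $C\log(2/\beta)\sigma_E(v)$.

The lower bound holds because the conditional density on $E'$ is at most $1/(\beta\sigma_E(v))$. The upper bounds follow by integrating the tail bound $\min\{1,e^{1-t}/\beta\}$. In particular,
$$\Sigma_{j+1}\asymp\Sigma_j,\qquad \Sigma_j\lesssim\Sigma_i\ \ (i\le j),\qquad r_j^2\,\Sigma_0\preceq12\,\Sigma_j.\tag{6}$$

**Thresholds.** Let $j\ge1$. The density bound in (F2), applied on $H_j$, gives
$$\mu\{u\ge\lambda_j+s_j/2\}\ge r_j/2,\qquad\text{so }\lambda_{j+1}-\lambda_j\ge s_j/2\text{ for }j<J.\tag{7}$$

For $i<j$, $\lambda_j$ is an upper quantile of $u$ on $H_i$, at a level in $[e^{-L},1/2]$. The tail bound in (F2) therefore gives
$$\big|\lambda_j-\mathbb E[u(X)\mid H_i]\big|\lesssim s_i.\tag{8}$$
The case $i=j$ follows from the case $i=j-1$ and (5). Consequently, for $i\le j$, $|u-\lambda_j|\lesssim s_i$ on $H_i$ outside a negligible set. Also, $\lambda_j-\lambda_i\lesssim s_i$ for $1\le i\le j$.

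On the cap of $\theta$ of mass $4r_j$, the standard deviation of $u$ is $\asymp s_j$, and $\lambda_j$ is the upper quartile. By (F2), there is a universal $c_1\le1$ such that the density of $u(X)$ is
$$\le Cr_j/s_j\ \text{ on }[\lambda_j-c_1s_j,\infty),\qquad \ge cr_j/s_j\ \text{ on }[\lambda_j-c_1s_j,\lambda_j+c_1s_j].\tag{9}$$

**Small gaps.** For $0\le h\le c_1s_J$,
$$\mathbb P\{\text{some action has gap in }(0,h]\}\le C\rho h/s_J.\tag{10}$$
Indeed, on this event either some $u(X_{t,k})$ is within $h$ of $\lambda$, or two such values are within $h$ of each other and the larger exceeds $\lambda$. By (9), these cases have probability at most $CKr_Jh/s_J$ and $C(Kr_J)^2h/s_J$.

**Negligible sets.** Let $\phi$ be affine with $\|\phi\|_{L^2(\mu)}\lesssim s_0$. By Cauchy–Schwarz and (6), the event that a round contains a vector from a given negligible set contributes
$$\lesssim K\sqrt{K\delta}\,s_0\lesssim s_j/T^2$$
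to $\mathbb E\max_k|\phi(X_{t,k})|$, for every $j$.

Likewise, let $f$ be as in Lemma 2. Then $\|f\|_{L^4(\mu)}\lesssim\sigma_0(v)$ by (F2) and (5). So vectors in a negligible set contribute $\lesssim KT\sqrt\delta\,\sigma_0(v)^2\lesssim\sigma_j(v)^2$ to $\mathbb E\sum_{t,k}f(X_{t,k})^2$. These contributions are absorbed in the bounds below.

### A.2 Part 1

By (F2), at most half of the mass of $H_i$ has $|f|<\sigma_i(v)/4$. After replacing $v$ by $-v$ if necessary, at least a quarter has $f\ge\sigma_i(v)/4$. By (8), there is $M\lesssim1$ such that
$$E_1=\{x\in H_i:\ f\ge\sigma_i(v)/4,\ u\ge\lambda_j-Ms_i\}$$
has mass at least $r_i/8$. By (7) and Chebyshev's inequality on $H_j$,
$$E_0=\{u\ge\lambda_j+s_j/2,\ |f|\le2\sigma_j(v)\}$$
has mass at least $r_j/4$.

Put $t=\min\{1/2,\ s_j/(4Ms_i)\}$. The set $(1-t)E_0+tE_1$ lies in $H_j$, and by (F1) it has mass at least $r_j/8$. On this set, $f\ge t\sigma_i(v)/4-2\sigma_j(v)$. Chebyshev's inequality on $H_j$ forces this lower bound to be at most $3\sigma_j(v)$. Hence $\sigma_i(v)\le20\sigma_j(v)/t$. Finally, $1/t\lesssim s_i/s_j$ by (6). ∎

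### A.3 Part 2

For $i\le j$, the mean of $f$ on $H_i$ is $\lesssim\sigma_i(v)$ in absolute value, by (5). So, outside one negligible set, $|f|\lesssim\sigma_i(v)$ on $H_i$ for all $i\le j$. On $H_{j-1}$ this gives both (1) and (2), by (6).

Every other $x$ lies in $H_i\setminus H_{i+1}$ for some $i\le j-2$. By (7) and (6),
$$\lambda_j-u(x)\ge\lambda_{i+2}-\lambda_{i+1}\ge cs_i .$$
Now (1) follows from Part 1, and (2) follows from $\sigma_i(v)^2\le s_i\,v^\top W_jv$. ∎

## B Proof of Lemma 3: ALP with an Estimated Ordering

We drop the round index. The gap of the chosen action $A$ satisfies
$$g\le\big(\max_{k\ge1}u_k-\lambda\big)^++(\lambda-u_A)^+.\tag{11}$$
By (8), the first term has expectation $\lesssim Kr_Js_J\lesssim\rho s_J$. The second is zero for the dummy action, and otherwise is $\lesssim s_0$ outside a negligible set. This proves the opening claim of the lemma.

### B.1 Part 1

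Let $v=\hat\theta-\theta$, $f(x)=v^\top(x-\bar x_j)$ and $\hat u=u+f$. The superlevel sets of $\hat u$ are the caps of $\hat\theta$. By (1), outside a negligible set,
$$|f|\le\eta\big(s_j+(\lambda_j-u)^+\big),\qquad \eta=L^C\sigma_j(v)/s_j+\delta/r_j.\tag{12}$$
By the choice of $C_0$ and $C_1$, $\eta$ is smaller than any universal constant needed below.

Let $|z-\lambda_j|\le c_1s_j/2$. By (12), outside the negligible set, $\{u\ge z\}$ and $\{\hat u\ge z\}$ differ only where $|u-z|\le4\eta s_j$. By (9), their symmetric difference has mass at most $C\eta r_j$.

Let $\hat\lambda(r)$ be the upper $r$-quantile of $\hat u$. The lower density bound in (9) now gives, for a small universal $c_2$,
$$|\hat\lambda(r)-\lambda_j|\le Cs_j\big(\eta+|r-r_j|/r_j\big)\qquad\text{if }|r-r_j|\le c_2r_j.\tag{13}$$

Taking $r=r_j$ shows that $\mu(\hat H_j\cap H_j)\ge r_j/2$. Apply (5) to this intersection inside each of the two caps. This gives $\hat\Sigma_j\asymp\Sigma_j$, and hence $\hat s_j\asymp\sigma_j(\hat\theta)\asymp s_j$.

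Outside the negligible set, any cap of $\hat\theta$ of mass at most $(1+c_2)r_j$ has $u\ge\lambda_j-s_j$. So $\lambda-u\lesssim s_j$ there. By (11), a rule that acts only on such a cap, with probability at most $2\rho$, has expected gap $\lesssim\rho s_j$.

### B.2 Part 2

Let $c_3$ be a small universal constant. If $|\alpha-\rho|>c_3\rho$, then $\alpha+\rho\le C(\alpha-\rho)^2/\rho$, and the opening claim suffices. Otherwise
$$|q(\alpha)-r_J|\le2r_J|\alpha-\rho|/\rho .$$
The case $j<J$ then follows from the last paragraph of Part 1.

Let $j=J$. The rule maximizes the perturbed values, namely $\hat u(X_k)$ for $k\ge1$ and $\hat\lambda(q(\alpha))$ for $k=0$. By (13),
$$h:=\eta s_J+|\hat\lambda(q(\alpha))-\lambda|\le Cs_J\big(\eta+|\alpha-\rho|/\rho\big).$$

By (12), the value of the best action is perturbed by at most $h$. The value of the chosen action is perturbed by at most $h+\eta g$, since $(\lambda-u_A)^+\le g$. Thus $g\le2h+\eta g$, and so $g\le4h$. By (10), the expected gap is at most $C\rho h^2/s_J$ plus the negligible contribution. This is the stated bound.

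### B.3 Part 3

Whatever $\hat\theta$ is, ALP spends a unit with probability $b_\tau/\tau$. As observed in [1, Lemma 2], this is sampling without replacement. Hence $b_\tau$ is hypergeometric, with mean $\rho'\tau$ and variance at most $\rho'\tau$.

It follows that $\mathbb E(b_\tau/\tau-\rho)^2\lesssim\rho/\tau$. Summing Part 2 over $\tau\le T$ completes the proof. ∎

## C Proof of Theorem 1: Regret of Zoom-ALP

### C.1 Proof of Lemma 4

The vectors taken in a run on $H$ are independent with law $\mu(\cdot\mid H)$. In a greedy run they are independent with a law whose density relative to $\mu(\cdot\mid H)$ lies in $[7/8,8/7]$. This is because a vector in $H$ beats the other $K-1$ vectors with probability at least $1-\rho$.

In both cases, (F2) shows that $Z=(1,X)$ satisfies
$$\mathbb E(w^\top Z)^4\le C\big(\mathbb E(w^\top Z)^2\big)^2\quad\text{for all }w .$$
Under this condition, [24] shows that $n\ge C(d+\log(1/\delta'))$ samples give $\sum_iZ_iZ_i^\top\succeq\frac n2\mathbb EZZ^\top$ with probability at least $1-\delta'$. Every run has at least $\kappa d$ samples, so we may take $\delta'=\delta/(2J+4)$.

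Summing over runs and minimizing over the intercept, the centered design matrix dominates $cG$, where $G=\sum_ln_l\operatorname{Cov}(X\mid H^{(l)})$. The design is independent of the noise in this call. Given the design, $\hat\theta-\theta$ is therefore a centered Gaussian vector with covariance at most $CG^{-1}$.

A non-negative quadratic form of such a vector exceeds $C\log(2/\delta)$ times its mean with probability at most $\delta/2$. ∎

### C.2 Step 1: The Good Event

By the opening claim of Lemma 3, every algorithm has total expected gap $\lesssim Bs_0$. This proves the theorem when $B\le\kappa^2d$. Assume from now on that $B>\kappa^2d$.

Consider Stages 1–3 without truncation. They make $O(L)$ calls, each with $O(L)$ runs. Let $\mathcal E$ be the event that all of the following hold.

- The bound of Lemma 4 holds in every call. We use $\Sigma=\Sigma_0$ in Stage 1, $\Sigma=\Sigma_j$ at level $j$ of Stage 2, and $\Sigma=\Sigma_J$ in Stage 3.
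- Every run that takes $n'$ actions lasts at most $3n'/\rho$ rounds.
- The number of actions in the first $T'=\lfloor T/2\rfloor$ rounds is within $C\sqrt{BL}$ of $\rho T'$.

The action indicators in these rounds are independent Bernoulli($\rho$) variables, and $n'\ge\kappa$. Lemma 4 and Chernoff bounds give $\mathbb P(\mathcal E^c)\le CL^2\delta$. The conditional expected gap of any round is $\lesssim s_0$, so $\mathcal E^c$ contributes $\lesssim s_0$ in total.

We now work on $\mathcal E$, and write $v=\hat\theta-\theta$.

### C.3 Step 2: Bound Each Stage

The *cost* of a run is the sum of its conditional expected gaps. By Lemma 3, once $\hat H_i$ comes from an $i$-accurate estimate, or if $i=0$, a run $(\hat H_i,n)$ costs $\lesssim ns_i+\kappa ds_0$.

**Stage 1.** Lemma 4 gives $\sigma_0(v)^2\le\kappa d/(4n)$. If the test succeeds, then $\sigma_0(v)\le\sigma_0(\hat\theta)/2$, so $\hat s_0\asymp s_0$. If it fails, then $s_0^2\le4\kappa d/n$, that is, $ns_0\le4\kappa N_0$.

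Hence every call has $ns_0\le s_0+\min\{8\kappa N_0,Bs_0\}$. It costs $\lesssim\kappa R^{\rm loc}+\kappa ds_0$.

If all tests fail, the last has $n\ge B/(2\kappa)$, and so $Bs_0\le8\kappa^2R^{\rm loc}$.

**Stage 2.** Assume inductively that $\hat\Sigma_i\asymp\Sigma_i$ and $\hat s_i\asymp s_i$ for $i\le j$. Then $\hat N_j\asymp N_j$. If a call is made at level $j$, Lemma 4 gives
$$\sigma_j(v)^2\lesssim\operatorname{tr}\big(\Sigma_j(\kappa N_jW_j)^{-1}\big)=s_j^2/\kappa .$$
By (6), the new estimate is $(j+1)$-accurate, and Lemma 3 continues the induction. The constants do not accumulate, because each estimated cap is compared directly with the true cap.

A call is made only if $\kappa^2\hat N_j\le B\hat s_j$. In that case $N_j\le R^{\rm loc}$, so the call costs $\lesssim\kappa R^{\rm loc}+\kappa ds_0$. Since $s_j\lesssim s_i$, each of its runs takes $\lesssim B/\kappa$ actions.

If the stage exits to Stage 4 at level $j$, then $Bs_j\lesssim\kappa^2R^{\rm loc}$. If moreover $j\ge1$, the current estimate is $j$-accurate.

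**Stage 3.** Here $Q\le2B\hat s_J/\kappa$ and $Q\lesssim\kappa R^*$. So every run takes $\lesssim B/\kappa$ actions, and every non-greedy run costs $\lesssim\kappa R^*+\kappa ds_0$.

Assume inductively that the estimate before a call is $J$-accurate. Its cap then has covariance $\asymp\Sigma_J$, and the new estimate satisfies
$$\sigma_J(v)^2\lesssim\operatorname{tr}\big(\Sigma_J(QW_J+n\Sigma_J)^{-1}\big).\tag{14}$$
Since $Q\ge\kappa\hat N_J$, the new estimate is again $J$-accurate. We claim that
$$n\,\sigma_J(v)^2/s_J\lesssim\kappa R^{\rm rank}.\tag{15}$$

If $S>Bs_J$, this follows from $\sigma_J(v)\le s_J$.

Otherwise $Q\ge cS/\kappa$. The function $n\mapsto\operatorname{tr}(n\Sigma_J(QW_J+n\Sigma_J)^{-1})$ is increasing, so by (14) the left side of (15) is $\lesssim\Psi_J(Q)$. The minimizer in the definition of $S$ is at most $S$, and $\Psi_J$ is decreasing, so $\Psi_J(S)\le S$. Finally, $\Psi_J(S/y)\le y\Psi_J(S)$ for $y\ge1$. This proves (15).

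By Part 2 of Lemma 3 and (15), each greedy run costs $\lesssim\kappa R^{\rm rank}+\kappa ds_0$. The first one has $n=1$ and is covered by the second term. The last call has $n\ge B/(2\kappa)$, so the final estimate satisfies
$$B\sigma_J(v)^2/s_J\lesssim\kappa^2R^{\rm rank}.$$

### C.4 Step 3: Sum the Costs

Stages 1–3 take $\lesssim B/\kappa$ actions in total, hence at most $B/8$. They therefore end before round $T'$. The budget is not exhausted by then, so no truncation occurs on $\mathcal E$, and $\mathcal E$ is determined by the first $T'$ rounds.

At round $T'$ the budget ratio $\rho'$ satisfies $(\rho'-\rho)^2\le CL\rho/T$.

If Stage 4 is entered from Stage 1 or from level $0$, its expected cost is $\lesssim Bs_0\lesssim\kappa^2R^*$. In every other case, Step 2 shows that $B\epsilon\lesssim\kappa^2R^*$, with $\epsilon$ as in Lemma 3. Parts 2 and 3 of that lemma then bound the expected cost of Stage 4 by $\lesssim\kappa^2R^*+s_0$.

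Adding the costs of the $O(L^2)$ runs and applying Lemma 1 proves the theorem. ∎

## D Proof of Theorem 2: Lower Bound

### D.1 Step 1: Choose a Scale

For $R>0$, let $j(R)=\max\{j:Bs_j\ge R\}$.

**Lemma 5.** *If $0<R\le R^*/4$, then $j(R)$ exists and $\Psi_{j(R)}(R)\gtrsim R^*$.*

*Proof.* We first show that $N_i\lesssim N_j$ for $i<j$. Put $P_l=\Sigma_l/s_l^2$, so that $N_l=\operatorname{tr}(P_lW_l^{-1})$. By Lemma 2 and (6),
$$W_j=W_i+\sum_{i<l\le j}s_lP_l\lesssim W_i+s_iP_j .$$
The function
$$\varphi(P)=\operatorname{tr}\big(P(W_i+s_iP)^{-1}\big)=s_i^{-1}\big[d-\operatorname{tr}\big(W_i(W_i+s_iP)^{-1}\big)\big]$$
is increasing in $P$, and satisfies $\varphi(yP)\le y\varphi(P)$ for $y\ge1$. Since $P_i\lesssim P_j$ and $s_iP_i\preceq W_i$,
$$N_j\gtrsim\varphi(P_j)\gtrsim\varphi(P_i)\ge N_i/2 .$$

Suppose $R^{\rm loc}\ge R^*/2$. Then some $i$ has $\min\{N_i,Bs_i\}\ge R^*/2$, so $j=j(R)\ge i$. As $RW_j+B\Sigma_j\preceq2Bs_jW_j$, we get $\Psi_j(R)\ge N_j/2\gtrsim R^*$.

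Otherwise $R^{\rm rank}\ge R^*/2$. Then $j(R)=J$ and $\Psi_J(R)\ge S-R\ge R^*/4$. ∎

Put $R_1=mR^*/(d\kappa^3)$. By (6), $R^*\lesssim Bs_1$, so $j(R_1)\ge1$. We distinguish two cases.

- **Case 1: $j(R_1)\le J-2$.** Take $R=R_1$ and $j=j(R)$. Then $Bs_{j+1}<R\le Bs_j$, so $R\asymp Bs_j$.
- **Case 2: $j(R_1)\ge J-1$.** Take $R=R_1/\kappa$. Then $R\le CBs_J/\kappa$ and $j:=j(R)=J$.

Write $s=s_j$, $\sigma=\sigma_j$ and $V=RW_j+B\Sigma_j$. In both cases, Lemma 5 gives
$$\frac md\operatorname{tr}(\Sigma_jV^{-1})\gtrsim\kappa^3sR/B.\tag{16}$$

### D.2 Step 2: Construct the Perturbations

A small perturbation along $\theta$ does not change the ordering of the vectors. We therefore also track
$$\sigma_\perp(v)=\min_{y\in\mathbb R}\sigma(v-y\theta),$$
whose square is a quadratic form of rank $d-1$.

Choose a basis $e_1,\dots,e_d$ that is orthonormal for $V$ and orthogonal for $\Sigma_j$, with $\sigma_\perp(e_1)$ largest. Then $\sum_k\sigma(e_k)^2=\operatorname{tr}(\Sigma_jV^{-1})$.

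Put $\Lambda=\theta^\top V\theta/s^2=B+R\sum_{i\le j}s_i/s^2$. Part 1 of Lemma 2 gives $V\lesssim\Lambda\Sigma_j$. Hence
$$\sum_{k=1}^d\sigma_\perp(e_k)^2\gtrsim(d-1)/\Lambda,\qquad\text{and so}\qquad\sum_{k\le m}\sigma_\perp(e_k)^2\gtrsim m/\Lambda .$$

Write $e_k=y\theta+z$ with $\sigma(z)=\sigma_\perp(e_k)$. The triangle inequality in the $V$-norm gives $|y|s\sqrt\Lambda\lesssim1+\sqrt\Lambda\,\sigma(z)$. Therefore
$$\sigma(e_k)^2\lesssim1/\Lambda+\sigma_\perp(e_k)^2 .$$
Summing this over $k\le m$ and over $k\le d$, and using (16), we obtain
$$\sum_{k\le m}\sigma(e_k)^2\approx\sum_{k\le m}\sigma_\perp(e_k)^2\gtrsim\kappa^3sR/B.\tag{17}$$

Let $v_k=\sqrt\gamma\,e_k$ and $f_k(x)=v_k^\top(x-\bar x_j)$. Choose $\gamma$ so that
$$D^2:=\sum_{k\le m}\sigma(v_k)^2=\begin{cases}\kappa s^2&\text{in Case 1},\\ sR/B&\text{in Case 2}.\end{cases}$$
By (17), $\gamma\lesssim\kappa^{-2}$.

Let $\xi_1,\dots,\xi_m$ be independent uniform signs. Put $v=\sum_k\xi_kv_k$ and $f=\sum_k\xi_kf_k$. Then $\sigma(v)=D$ for every $\xi$. Since $D\neq s$, we have $\theta+v\ne0$.

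We now check the additional claims of the theorem.

- Since $V\succeq R\Sigma_0/s_0$, we have $\operatorname{Var}_\mu f_k\le s_0/R$.
- By Lemma 2, $\sigma_0(\theta+v)\lesssim\sqrt\kappa\,s_0$.
- If $R^*\le Bs_J$, we are in Case 2, where $D^2\le Cs^2/\kappa$. By Lemma 2, $\theta+v$ is $i$-accurate for every $i$. By Part 1 of Lemma 3, its value of (4) is $\asymp R^*$.

Fix an algorithm and run it on the random instance $u+f$. Let $\bar R$ be the average over $\xi$ of $\widehat U(u+f)-U_\Gamma(u+f)$. By (3), it suffices to prove that
$$\bar R\ge L^{-C}R-L^Cs_0.\tag{18}$$

### D.3 Step 3: Bound the Information

Let $\mathcal F_t$ be the history through round $t$. Put $\bar v_t=\mathbb E[v\mid\mathcal F_t]$ and $\bar f_t(x)=\bar v_t^\top(x-\bar x_j)$. Write $x_t=X_{t,A_t}$. A primed sum runs over rounds with $A_t\ne0$.

**Lemma 6.** *For a stopping time $\zeta\le T$, let $\ell=\mathbb E\sum'_{t\le\zeta}(\lambda_j-u(x_t))^+$. Then*
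$$\mathbb E\,\sigma(\bar v_\zeta)^2\lesssim\gamma\,(1+\ell/R)\,D^2.$$

*Proof.* By orthogonality, $\sigma(\bar v_\zeta)^2=\sum_k\sigma(v_k)^2\,\mathbb E[\xi_k\mid\mathcal F_\zeta]^2$. By Pinsker's inequality and the independence of the signs,
$$\mathbb E\big(\mathbb E[\xi_k\mid\mathcal F_\zeta]^2\big)\le2I(\xi_k;\mathcal F_\zeta)\le2I(\xi_k;\mathcal F_\zeta\mid\xi_{-k})\le\mathbb E{\sum_{t\le\zeta}}'f_k(x_t)^2 .$$
For the last step, bound the mutual information by the average Kullback–Leibler divergence to the law of the history with $\xi_k$ replaced by $0$, and use the chain rule.

By (2), the right side is $\lesssim Bv_k^\top\Sigma_jv_k+\ell\,v_k^\top W_jv_k\le\gamma(1+\ell/R)$. ∎

Given $\mathcal F_{t-1}$, the context and action of round $t$ are independent of $\xi$. We may therefore replace $f(x_t)$ by $\bar f_{t-1}(x_t)$ in the expectations below.

### D.4 Step 4: Case 1

On $H_j$, the function $f$ has mean $0$ and standard deviation $D$. By (F2),
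$$\mathbb P\{f\ge D/10\mid H_j\}\ge1/e-1/10>1/4\ge r_J/r_j .$$
So the threshold of the instance $u+f$ is at least $\lambda_j+D/10$. In that instance, the gap of a non-dummy action is therefore at least
$$D/10+\lambda_j-u(x_t)-f(x_t).$$

Let $\zeta$ be the first $t$ with $\sigma(\bar v_t)>\kappa^{-1/4}s$, or $T$ if there is none. Let $n_\zeta$ be the number of non-dummy actions up to $\zeta$. Gaps are non-negative, so Lemma 1 gives
$$\bar R\ge\mathbb E{\sum_{t\le\zeta}}'\big(D/10+\lambda_j-u(x_t)-\bar f_{t-1}(x_t)\big).$$

For $t\le\zeta$, (1) gives $|\bar f_{t-1}|\le\frac12(s+(\lambda_j-u)^+)$, and (8) gives $(u-\lambda_j)^+\lesssim s$. Both hold outside negligible sets. Hence
$$\bar R\ge\frac D{10}\,\mathbb En_\zeta+\frac\ell2-L^CBs.\tag{19}$$

Suppose that $\bar R\le Bs$. Then (19) gives $\ell\lesssim Bs\asymp R$. By Lemma 6,
$$\mathbb E\sigma(\bar v_\zeta)^2\lesssim\gamma D^2\lesssim s^2/\kappa .$$
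Markov's inequality gives $\mathbb P\{\zeta<T\}\lesssim\kappa^{-1/2}$, so this probability is at most $1/2$. Thus $\mathbb En_\zeta\ge B/2$.

Now (19) yields $\bar R\ge(\sqrt\kappa/20-L^C)Bs>Bs$, a contradiction. So $\bar R>Bs\ge R$, which proves (18) in Case 1.

### D.5 Step 5: Case 2

Let $g_t$ be the gap of $A_t$ computed for the unperturbed function $u$. Put $G=\mathbb E\sum_tg_t$ and $\Phi=\mathbb E\sum'_tf(x_t)$. The identity behind Lemma 1 gives
$$\bar R=\big[\mathbb E\,\widehat U(u+f)-\widehat U(u)\big]+G-\Phi.\tag{20}$$

**The algorithm gains little from $f$.** Let $A_t^*$ be the action of gap zero for $u$, which is almost surely unique. It is independent of $\xi$, so it collects mean zero from $f$. Give the dummy action the $\bar f_{t-1}$-value $0$. Then $\Phi$ is the expected sum over $t$ of the $\bar f_{t-1}$-value of $A_t$ minus that of $A_t^*$.

By (1), outside a negligible set, this difference is at most
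$$\eta_t(2s+g_t)\mathbf 1\{g_t>0\},\qquad \eta_t=L^C\sigma(\bar v_{t-1})/s .$$
Since $\sigma(\bar v_{t-1})\le D\le Cs/\sqrt\kappa$, we have $\eta_t\le c_1/8$. The difference is therefore at most
$$g_t/2+2\eta_ts\,\mathbf 1\{0<g_t\le8\eta_ts\}.$$
By (10), the last term has conditional expectation at most $C\rho s\eta_t^2$.

Apply Lemma 6 with $\zeta=t-1$, using $\ell\le G$ and $BD^2/s=R$. This gives
$$\Phi\le G/2+L^C\gamma(R+G)+L^Cs_0 .$$
Since $\gamma\lesssim\kappa^{-2}$,
$$G-\Phi\ge-R/\kappa-L^Cs_0.\tag{21}$$

**The benchmark gains from $f$.** We show that, for every $\xi$,
$$\widehat U(u+f)+\widehat U(u-f)-2\widehat U(u)\ge cB\sigma_\perp(v)^2/s.\tag{22}$$

The mean of $u$ exceeds $\lambda$ on $H_J$. It is below $\lambda$ on $\mathbb R^d$, by (F2) and $r_J<1/e$. So there is a cap $H'\supset H_J$ of $\theta$ on which it equals $\lambda$. By (F2), the mass $r'$ of this cap is at most $er_J$.

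Under $\mu(\cdot\mid H')$, write
$$u=\lambda+s'z_1,\qquad f=a_0+a_1z_1+bz_2,$$
where $(z_1,z_2)$ are affine functions with mean zero and identity covariance. By (5), $s'\asymp s$ and $b\asymp\sigma_\perp(v)$. In particular, $0\le b\le s'$.

A round contains exactly one vector from $H'$ with probability $Kr'(1-r')^{K-1}\ge\rho/2$. In such a round, the zero-gap rule for $u$ takes that vector if and only if $z_1\ge0$. By (F3), the measure that these rounds induce on $(z_1,z_2)$ has density at least $c\rho$ on $[-h_0,h_0]^2$, where $h_0=1/13$.

Put $h=bh_0/(2s')$. Using randomization, modify the zero-gap rule in these rounds as follows:

- drop mass of constant density $c\rho$ on $[0,h]\times[-h_0,0]$;
- add mass of the same density on $[-h,0]\times[0,h_0]$.

Use this rule for $u+f$. For $u-f$, use the same modification with $z_2$ replaced by $-z_2$. Both rules act with probability $\rho$, so their single-round rewards are at most $\widehat U(u+f)/T$ and $\widehat U(u-f)/T$ respectively.

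Add the two rewards. The contribution of $f$ under the unmodified rule cancels, and so do the terms in $a_0$ and $a_1$. The sum equals
$$2\widehat U(u)/T+2c\rho hh_0(bh_0-s'h)=2\widehat U(u)/T+c\rho h_0^3b^2/(2s').$$
This proves (22).

By (17), $\mathbb E\sigma_\perp(v)^2=\sum_k\sigma_\perp(v_k)^2\gtrsim D^2$. Averaging (22) over $\xi$ shows that the bracket in (20) is $\gtrsim BD^2/s=R$. Together with (21) and the choice of $C_1$, this proves (18). ∎

## E Proofs of the Corollaries

### E.1 Corollary 1

Since $W_j\succeq\Sigma_j/s_j$,
$$N_j\le d/s_j,\qquad \Psi_J(R)\le dB/(R+Bs_J).$$
Hence $R^*\le3\sqrt{dB}$ and $R^*\le2d/\min_js_j$. By (6), $s_j\ge cr_J\ge c/\nu$, which gives the first bound. The second follows from $\min\{x,y\}\le x^{1/3}y^{2/3}$.

For the cube $[-\sqrt3,\sqrt3]^d$ and $u=\theta_0+x_1$, we have $s_j=r_j$ and $\Sigma_j=\operatorname{diag}(r_j^2,1,\dots,1)$. Since $\sum_{i\le j}1/r_i\le2/r_j$, we get $N_j\ge(d-1)/(2r_j)$. Choose a level with $r_j\asymp\max\{r_J,\sqrt{d/B}\}$. It gives $R^{\rm loc}\ge c\min\{d\nu,\sqrt{dB}\}$.

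Formula (4) is invariant under affine changes of coordinates, so we may take the Gaussian to be standard and $u=\theta_0+x_1$. Then $\Sigma_j=\operatorname{diag}(s_j^2,1,\dots,1)$, with $s_j\asymp(1+\log(1/r_j))^{-1/2}\approx1$. Hence $N_j\approx d$ and $S\lesssim d$. ∎

### E.2 Corollary 2

In this proof, constants may depend on $d$ and $p$.

For $t\le1$, the slice of the ball at $x_1=1-t$ is an $\ell_p$ ball of radius $\asymp t^{1/p}$. By this and symmetry,
$$s_j\asymp r_j^{p/(p+d-1)},\qquad \Sigma_j\asymp\operatorname{diag}\big(s_j^2,s_j^{2/p},\dots,s_j^{2/p}\big).$$
In particular, $s_J\asymp s$.

Summing the geometric series in $W_j$ shows that $W_j^{-1}\Sigma_j/s_j$ has one eigenvalue $\asymp s_j$ and $d-1$ eigenvalues $\approx s_j^a$. Since $a\le1$, the latter dominate. Therefore
$$N_j\approx s_j^{a-1},\qquad \Psi_J(R)\approx\frac B{Rs^{-a}+Bs}.$$
It follows that
$$R^{\rm loc}\approx\min\{s^{a-1},B^{(1-a)/(2-a)}\},\qquad R^{\rm rank}\approx\min\{1/s,\sqrt{Bs^a},Bs\}.$$
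The second dominates when $s\ge B^{-1/(2-a)}$, and the first dominates otherwise. This gives the three ranges. ∎

### E.3 Corollary 3

Here $d\lesssim1$. Apply the bound on means stated with (5) to the copies of $\mathcal K$ shrunk by $1/2$ towards a maximizer and towards a minimizer of an affine function. This shows that the oscillation of the function on $\mathcal K$ is at most $Cd$ times its standard deviation. So all reward functions below have oscillation at most some $\omega\lesssim1$.

**Upper bound.** Simulate the contexts, run Zoom-ALP, and play the vectors that it takes. The copy of $\mathcal K$ shrunk by $\rho^{1/d}$ towards a maximizer of $u$ has mass $\rho$. Thus $\max_{\mathcal K}u-\lambda\le\omega\rho^{1/d}\le\omega/B$. Hence $B\max_{\mathcal K}u-\widehat U\le\omega$, and Theorem 1 applies.

**Lower bound.** Take $f=f_1$ from Theorem 2 with $m=1$. We convert any linear bandit algorithm into a budgeted one. When it requests a point $x$, wait for a context in $(1-B^{-2})x+B^{-2}\mathcal K$, take it, and report the observed reward.

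Each wait has mean $B^{2d}$. By Markov's inequality, all $B$ waits end by round $T-B$, except with probability at most $2B^{-3}$. If they do not, spend the remaining budget in the last rounds.

The mean of each reported reward is shifted by at most $\omega B^{-2}$. So the simulated and true transcripts are within total variation distance $\omega/B$. The expected total rewards therefore differ by at most $C(\omega+\omega^2)\lesssim1$.

The oracle earns at most $B$ times the maximum of the reward function. Theorem 2 now gives the claim, with the factor $d$ absorbed in $L^C$. ∎
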